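# Memoryless Emphasis Makes the Projected Bellman Operator a Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallak, Tamar and Mannor (2015) proved that the projected Bellman operator of emphatic TD (ETD) is a $\sqrt\gamma$-contraction. Algorithms that exploit this fact either carry products of importance ratios, whose variance may be infinite, or assume that the emphatic weights can be approximated. We show that neither is needed. For arbitrary features, and general target and behavior policies, a weight of the form $\exp(\phi^\top\Lambda\phi+c)$ gives the same contraction modulus and a nearly optimal error bound. We then learn bounded weights with almost these properties from single transitions, in polynomial time, with no assumption that the emphatic weights are representable. The sample complexity is polynomially related to that of evaluating the hardest small state aggregation of the problem. The approach extends to convex function classes, and yields a prioritized TD(0) algorithm with the same approximation factor.

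## 1 Introduction

A basic task in reinforcement learning is to estimate the value function of a *target policy* from sampled transitions. When there are many states, the estimate is sought in a restricted class, usually by temporal-difference (TD) methods. If the target policy also generates the data, the projected Bellman operator is a contraction, which gives convergence and an error bound (Tsitsiklis & Van Roy, 1997). If a different *behavior policy* generates the data, TD may diverge (Baird, 1995), and its fixed point may be arbitrarily poor (Kolter, 2011).

ETD (Sutton et al., 2016) repairs this by reweighting the updates, and Hallak et al. (2015) showed that the reweighting restores the contraction. The difficulty lies in producing the weights. ETD samples them with a trace of importance ratios, which requires trajectories and may have infinite variance (Hallak et al., 2016). One may instead learn the weights as a function of the state, but this function can be far more complicated than the value function.

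In this paper we show that the emphatic weights need not be sampled or approximated. The contraction proof uses them only through the second moments of the features. We prove that the required moment condition can always be met by a *memoryless* emphasis, that is, a function of the current features alone (Theorem 1). Our main result is an efficient algorithm that learns such an emphasis by solving a sequence of small tabular problems (Theorem 2). The coverage coefficient in its guarantee is unavoidable (Theorem 3). We also give an incremental algorithm (Theorem 4).

Several earlier methods address the variance of ETD. Truncated and restarted traces (Zhang & Whiteson, 2022; Guan et al., 2022) still multiply ratios along trajectories. Learned weights (Hallak & Mannor, 2017; Gelada & Bellemare, 2019; Uehara et al., 2020) aim at the true density ratio. The closest result of this kind is by van der Laan & Kallus (2025, 2026), whose guarantee for weighted fitted evaluation avoids Bellman completeness but relies on a class that approximates the ratio. Kolter (2011) and Roderick et al. (2023) proposed choosing weights to satisfy a matrix inequality, as we do. Their weights involve conditional expectations of the next features, which must themselves be modeled. Li & Jiang (2026) match moments stage by stage in finite-horizon problems, where no fixed point is involved. Finally, Xie & Jiang (2021) and Jia et al. (2024) use state aggregation to learn under realizability alone, by a tournament whose running time is exponential in the number of features. To our knowledge, ours is the first learned reweighting that provably restores the contraction without assuming that a weight function or a model can be represented.

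## 2 Preliminaries

We consider an MDP with a finite state space $S$, rewards in $[-1,1]$, and discount factor $\gamma\in(0,1)$. Let $P$ and $R$ be the transition matrix and mean reward under the target policy $\pi$. The Bellman operator is $Tv=R+\gamma Pv$, and the value function $V$ is its fixed point. We approximate $V$ by $v_\theta(s)=\theta^\top\phi(s)$, where $\phi(s)\in\mathbb R^n$ has Euclidean norm $|\phi(s)|\le1$.

The data are independent samples $(s,r,s',s^0)$. The state $s$ is drawn from the behavior distribution $d_\mu>0$, and $(r,s')$ is one step of the target chain from $s$. The state $s^0$ is drawn from an *interest* distribution $\nu$, under which we measure the error. The default is $\nu=d_\mu$, with $s^0=s$.

Such samples are available off-policy. For action values, treat state-action pairs as states and draw the next action from $\pi$; the behavior policy $\mu$ need not be known. For state values, keep each behavior transition with probability proportional to $\pi(a|s)/\mu(a|s)$.

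Inside an expectation, $v$, $v'$ and $v^0$ stand for $v(s)$, $v(s')$ and $v(s^0)$. The TD error is $\Delta_\theta=r+\gamma v_\theta'-v_\theta$. For an *emphasis* $w:S\to[0,\infty)$ we write
$$\|v\|_w^2=\mathbb E[wv^2],\qquad \|v\|_\nu^2=\mathbb E[(v^0)^2],$$
and $\Pi_w$ denotes a projection onto the span of the features with respect to $\|\cdot\|_w$. The expected update of ETD(0) uses, up to scale, the emphasis $f/d_\mu$, where
$$f^\top=(1-\gamma)\nu^\top(I-\gamma P)^{-1}.\tag{1}$$
A hat denotes an empirical average, and $\preceq$ is the positive semidefinite order. The notation $\tilde O$ hides logarithmic factors, none of which involves $|S|$.

## 3 Results

We begin with the existence of a memoryless emphasis.

**Theorem 1.** *Let $\nu>0$ and $\beta\in(\gamma^2,1)$. There are a symmetric matrix $\Lambda$ and a constant $c$ such that $w(s)=\exp(\phi(s)^\top\Lambda\phi(s)+c)$ satisfies $\mathbb E[w]=1$ and*
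$$\mathbb E[w\,\phi\phi^\top]=\beta\,\mathbb E[w\,\phi'\phi'^\top]+(1-\beta)\,\mathbb E[\phi^0\phi^{0\top}].\tag{2}$$
*For this emphasis, and all $v_1,v_2$ in the span of the features,*
$$\|\Pi_wTv_1-\Pi_wTv_2\|_w\le\frac{\gamma}{\sqrt\beta}\,\|v_1-v_2\|_w .$$

*Proof.* Let $\mathcal G\subset\mathbb R^S$ be the space of functions $g=\phi^\top\Lambda\phi+c$ with $\sum_sg(s)=0$. For $g\in\mathcal G$, let $q_g$ be the distribution proportional to $d_\mu e^g$, and set
$$h(g)=q_g-\beta P^\top q_g-(1-\beta)\nu .$$
We have
$$q_g^\top g=\log\sum_sd_\mu(s)e^{g(s)}+\mathrm{KL}(q_g\|d_\mu)\ge\max g+\log\min d_\mu .$$
Also $q_g^\top Pg\le\max g$ and $\nu^\top g\le\max g-(\min\nu)(\max g-\min g)$. Therefore
$$g^\top h(g)\ge(1-\beta)(\min\nu)(\max g-\min g)+\log\min d_\mu .$$
Since $\max g-\min g$ is a norm on $\mathcal G$, the right side is positive on a large sphere in $\mathcal G$.

By Brouwer's theorem, a continuous vector field on a ball that points outward on the boundary has a zero. Apply this to the orthogonal projection of $h$ onto $\mathcal G$; the case $\mathcal G=\{0\}$ is trivial. We obtain $g$ with $h(g)\perp\mathcal G$. The entries of $h(g)$ sum to zero, so $h(g)$ is orthogonal to every quadratic form in $\phi$. This is (2) for $w=q_g/d_\mu$.

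The rest follows Hallak et al. (2015). For $v$ in the span, Jensen's inequality and (2) give $\beta\|Pv\|_w^2\le\beta\,\mathbb E[wv'^2]\le\|v\|_w^2$, and $\Pi_w$ is a non-expansion. ∎

For $\beta=\gamma$ the modulus is $\sqrt\gamma$, as for ETD. As $\beta\to1$ it tends to the on-policy modulus $\gamma$, as in Hallak et al. (2016). Equation (2) is the fixed-point equation of van der Laan & Kallus (2026) for a quadratic log-ratio class. The theorem says that it is solvable, and sufficient, however badly this class approximates $f/d_\mu$.

To treat learned weights we relax (2). Let $H(s)$ be a symmetric $D\times D$ matrix with $0\preceq H(s)\preceq I$. Unless stated otherwise, $H=\phi\phi^\top$ and $D=n$. We call $w$ *$(\kappa,\zeta)$-emphatic* if
$$\mathbb E[w]\le1+\kappa,\qquad \gamma\,\mathbb E[wH']+(1-\gamma)\,\mathbb E[H^0]\preceq(1+\kappa)\,\mathbb E[wH]+\zeta I.\tag{3}$$
If $(1-\gamma)\mathbb E[H^0]\succeq\zeta I$, the argument above gives $\Pi_wT$ the modulus $\sqrt{\gamma(1+\kappa)}$. The next lemma bounds the error without this condition. It holds for any law of $(s,r,s')$, including an empirical one.

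**Lemma 1.** *Let $w$ be $(\kappa,\zeta)$-emphatic with $\kappa=\omega(1-\gamma)$ and $0\le\omega<1$. Let $\theta^*$ solve $\mathbb E[w\phi\Delta_{\theta^*}]=\zeta\theta^*$; a unique solution exists if $\zeta>0$. Suppose that $\theta$ and $b\ge0$ satisfy $\mathbb E[wv\Delta_\theta]\le b\|v\|_w$ for all $v$ in the span. Then*
$$\|v_{\theta^*}-v_\theta\|_\nu\le\frac{b}{(1-\gamma)\sqrt{1-\omega}}+\sqrt{\frac{\zeta}{1-\gamma}}\,|\theta| .$$

*Proof.* For all real $x,x',x^0$, the bound $2xx'\le x^2+x'^2$ gives
$$2x(x-\gamma x')\ge(1-\gamma)\big(x^2+(x^0)^2\big)-\big[\gamma x'^2+(1-\gamma)(x^0)^2-x^2\big].\tag{4}$$
Take $x^0=0$, multiply by $w$, and use (3). For every $z\in\mathbb R^n$ we get
$$2\,\mathbb E[wv_z(v_z-\gamma v_z')]+2\zeta|z|^2\ge(1-\gamma-\kappa)\|v_z\|_w^2+(1-\gamma)\|v_z\|_\nu^2+\zeta|z|^2 .$$
Hence the system defining $\theta^*$ is nonsingular when $\zeta>0$. For $z=\theta^*-\theta$, the left side equals $2\,\mathbb E[wv_z\Delta_\theta]-2\zeta z^\top\theta$, which is at most $2b\|v_z\|_w+2\zeta|z||\theta|$. Completing both squares,
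$$(1-\gamma)\|v_z\|_\nu^2\le\frac{b^2}{1-\gamma-\kappa}+\zeta|\theta|^2 .\qquad∎$$

**Corollary 1.** *For the emphasis of Theorem 1 with $\beta=\gamma$, the fixed point $v_{\theta^*}$ of $\Pi_wT$ satisfies*
$$\|v_{\theta^*}-V\|_\nu\le\frac{2}{1-\gamma}\min_\theta\|v_\theta-V\|_\infty .$$

*Proof.* Use Lemma 1 with $\kappa=\zeta=0$ and $b=\|Tv_\theta-v_\theta\|_w\le(1+\gamma)\|v_\theta-V\|_\infty$, followed by the triangle inequality. ∎

We now turn to learning the emphasis. A partition of $S$ into cells $S_i$ defines an *aggregated chain*,
$$\bar d_i=d_\mu(S_i),\qquad\bar\nu_i=\nu(S_i),\qquad\bar P_{ij}=\Pr(s'\in S_j\mid s\in S_i),$$
with emphatic vector $\bar f$ given by (1). If the features are the indicators of the cells, the only memoryless solution of (2) with $\beta=\gamma$ is $\bar f_i/\bar d_i$. A general method must therefore allow weights of this size.

Let $C_K(\epsilon)$ be the least $C\ge1$ such that
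$$\sum_i(\bar f_i-C\bar d_i)_+\le\epsilon\quad\text{for every partition into at most $K$ cells.}$$
This is a discounted, worst-case version of the aggregated concentrability of Jia et al. (2024). It does not depend on the features. We shall refer to two standard situations:

- **(a)** $P(\cdot|s)\le C_0d_\mu$ for all $s$, and $\nu\le C_0d_\mu$. This is the pushforward condition of Xie & Jiang (2021).
- **(b)** $\nu=d_\mu$ and $P^\top d_\mu\le\bar\rho\,d_\mu$. This holds when $d_\mu$ is stationary for $\mu$ and $\pi(a|s)\le\bar\rho\,\mu(a|s)$.

Neither condition rescues ordinary TD: the two-state example of Kolter (2011) satisfies both with constants below 2.

**Lemma 2.** *For all $K$ and $\epsilon\in(0,1)$, we have $C_K(\epsilon)\le C_0$ in case (a), and $C_K(\epsilon)\le\epsilon^{-\log\bar\rho/\log(1/\gamma)}$ in case (b).*

*Proof.* Both conditions pass to aggregated chains. In case (a), $\bar f=(1-\gamma)\bar\nu+\gamma\bar P^\top\bar f\le C_0\bar d$. In case (b), let $L=\lceil\log(1/\epsilon)/\log(1/\gamma)\rceil$. The first $L$ terms of $\bar f=(1-\gamma)\sum_t\gamma^t(\bar P^\top)^t\bar d$ sum to at most $\bar\rho^{L-1}\bar d$. The remaining terms have total mass $\gamma^L\le\epsilon$. ∎

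Our algorithm is a form of boosting (Freund & Schapire, 1997). Matrix multiplicative weights (Arora & Kale, 2007) combine the directions in which (3) currently fails into a single function $g$ of the state. For one function, the inequality can be met by aggregating the states according to its value.

**Algorithm.** Given $C\ge1$ and $0<\zeta\le\kappa\le1$, set
$$\eta=\frac\kappa{20},\qquad\tau=\frac\zeta\kappa,\qquad K=1+\Big\lfloor\frac{\log(1+1/\tau)}\eta\Big\rfloor,\qquad N=\Big\lceil\frac{10\log(2D)}{\eta^2\tau}\Big\rceil,$$
and define
$$X(w)=\gamma\,\mathbb E[wH']+(1-\gamma)\,\mathbb E[H^0]+\tau I,\qquad Y(w)=\mathbb E[wH]+\tau I .$$
The matrix inequality in (3) then reads $X(w)\preceq(1+\kappa)Y(w)$. Start from $G_1=0$. In round $j=1,\dots,N$, using a batch of $m$ samples:

1. Set $\Sigma_j=e^{\eta G_j/10}/\operatorname{tr}e^{\eta G_j/10}$ and $g_j(s)=\operatorname{tr}(\Sigma_jH(s))\in[0,1]$.
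2. Partition the states into at most $K$ cells by the value of $k_j(s)=\lfloor\eta^{-1}\log(1+g_j(s)/\tau)\rfloor$.
3. Let $w_j$ maximize $\hat{\mathbb E}_j[w\,(e^{4\eta}g_j-\gamma g_j')]$ over all $w$ that are constant on cells, with $0\le w\le C$ and $\hat{\mathbb E}_j[w]\le e^{2\eta}$.
4. Set $G_{j+1}=G_j+\hat X_j(w_j)-e^{6\eta}\hat Y_j(w_j)$.

The output is $w=\frac1N\sum_jw_j$.

Step 3 is a fractional knapsack problem with $K$ items, so the running time is polynomial in $D$, $m$ and $1/\zeta$. The output is a function of $H(s)$ with values in $[0,C]$. It does not depend on the rewards.

**Theorem 2.** *Suppose that $C\ge C_K(\zeta/20)$. With probability at least $1-\delta$, the output is $(\kappa,\zeta)$-emphatic in each of the following cases.*

*(i) Every round uses a fresh batch of size $m=\tilde O\big(C\log(2D)/(\kappa^2\zeta)\big)$.*

*(ii) $H=\phi\phi^\top$, and all rounds share one batch of size $m=\tilde O\big(Cn^2/(\kappa^2\zeta)\big)$.*

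*Proof.* Write $A\approx B$ if $e^{-\eta}B\preceq A\preceq e^\eta B$, and let $\tau_0=\tau/(CK)$.

*Step 1: the estimates are accurate.* We claim that, with probability at least $1-\delta$,
$$\hat{\mathbb E}_j[W]+\tau_0I\approx\mathbb E[W]+\tau_0I\tag{5}$$
for every round $j$, every cell $S_i$ of that round, and every $W$ among $\mathbf 1_{S_i}(s)H$, $\mathbf 1_{S_i}(s)H'$, $H^0$ and the scalar $\mathbf 1_{S_i}(s)$.

In case (i), the cells are independent of the current batch. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For $m$ i.i.d. $D\times D$ matrices with mean $I$, lying between $0$ and $LI$, and for $\epsilon\le1$, the average has an eigenvalue outside $[1-\epsilon,1+\epsilon]$ with probability at most $2De^{-m\epsilon^2/(3L)}$. Apply it to $A^{-1/2}(W+\tau_0I)A^{-1/2}$, where $A=\mathbb E[W]+\tau_0I$, with $L=2/\tau_0$ and $\epsilon=\eta/2$. By a union bound, it suffices that
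$$m\ge\frac{24}{\eta^2\tau_0}\log\frac{8DKN}\delta .$$

In case (ii), consider all the functions $u^\top Wu$, where $|u|=1$ and the cell is any set $\{a\le\phi^\top\Sigma\phi<b\}$. Their subgraphs are fixed Boolean combinations of a bounded number of half-spaces in $O(n^2)$ variables. Hence their pseudo-dimension is $O(n^2)$. For a $[0,1]$-valued class of pseudo-dimension $p$, Li et al. (2001) show that
$$m=O\Big(\frac{p\log(1/t)+\log(1/\delta)}{\epsilon^2t}\Big)$$
samples give $|\hat{\mathbb E}F-\mathbb EF|\le\epsilon(\hat{\mathbb E}F+\mathbb EF+t)$ for all $F$ in the class, with probability at least $1-\delta$. Taking $t=2\tau_0$ and $\epsilon=\tanh(\eta/2)$ gives (5).

Since $1/(\eta^2\tau_0)=\tilde O(C/(\kappa^2\zeta))$, both sample sizes are as stated.

Now let $u:S\to[0,C]$ be constant on the cells of round $j$. As $CK\tau_0=\tau\le1$, each of $X(u)$, $Y(u)$ and $1+\mathbb E[u]$ is a nonnegative combination of the identity and the right sides of (5). Therefore
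$$\hat X_j(u)\approx X(u),\qquad\hat Y_j(u)\approx Y(u),\qquad1+\hat{\mathbb E}_j[u]\approx1+\mathbb E[u].\tag{6}$$

*Step 2: each round succeeds for its own function.* Fix a round and drop its index from $g$, $k$ and $\Sigma$. Let $y=\tau(e^{\eta k}-1)$. This function is constant on cells, and
$$0\le y\le g\le1,\qquad g\le e^\eta y+(e^\eta-1)\tau .$$
Let $u$ equal $\min(C,\bar f_i/\bar d_i)$ on the cell $S_i$. Then $\mathbb E[u]\le1$, and
$$\gamma\,\mathbb E[uy']+(1-\gamma)\,\mathbb E[y^0]\le\gamma\bar f^\top\bar Py+(1-\gamma)\bar\nu^\top y=\bar f^\top y\le\mathbb E[uy]+\eta\tau .$$
The equality is (1) for the aggregated chain. The last inequality holds because $C\ge C_K(\zeta/20)$ and $\zeta/20=\eta\tau$. Passing from $y$ to $g$,
$$\operatorname{tr}(\Sigma X(u))\le e^\eta\big(\mathbb E[ug]+\eta\tau+\tau\big)\le e^{2\eta}\operatorname{tr}(\Sigma Y(u)).$$
By (6), $\hat{\mathbb E}_j[u]\le2e^\eta-1\le e^{2\eta}$, so $u$ is feasible for the knapsack problem. Again by (6), $\operatorname{tr}\big(\Sigma(\hat X_j(u)-e^{4\eta}\hat Y_j(u))\big)\le0$. The algorithm minimizes this expression over the feasible weights, so
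$$\operatorname{tr}(\Sigma_j\hat X_j(w_j))\le e^{4\eta}\operatorname{tr}(\Sigma_j\hat Y_j(w_j)).\tag{7}$$

*Step 3: the average succeeds in all directions.* Let $A=\hat X_j(w_j)$, $B=e^{6\eta}\hat Y_j(w_j)$, $Z=A-B$ and $\sigma=\eta/10$. The constraint on $\hat{\mathbb E}_j[w_j]$ gives $0\preceq A,B\preceq2e^{8\eta}I\preceq4I$. Hence $Z^2\preceq2A^2+2B^2\preceq8(A+B)$. By (7), and since $8\sigma\le\tanh\eta$,
$$\operatorname{tr}\big(\Sigma_j(Z+\sigma Z^2)\big)\le\big[(1+8\sigma)e^{-2\eta}-(1-8\sigma)\big]\operatorname{tr}(\Sigma_jB)\le0 .$$
The Golden–Thompson inequality and the bound $e^{\sigma Z}\preceq I+\sigma Z+\sigma^2Z^2$ now give
$$\operatorname{tr}e^{\sigma G_{j+1}}\le\operatorname{tr}(e^{\sigma G_j}e^{\sigma Z})\le\operatorname{tr}e^{\sigma G_j}.$$
Thus $\operatorname{tr}e^{\sigma G_{N+1}}\le D$, and so $G_{N+1}\preceq N\eta\tau I$. Since $\hat Y_j(w_j)\succeq\tau I$, it follows that
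$$\sum_j\hat X_j(w_j)\preceq e^{7\eta}\sum_j\hat Y_j(w_j).$$
The maps $X$ and $Y$ are affine, so (6) yields
$$X(w)\preceq e^{9\eta}Y(w),\qquad\mathbb E[w]\le e^\eta(1+e^{2\eta})-1\le e^{4\eta}.\tag{8}$$
This proves (3), with room to spare, because $e^{11\eta}\le1+\kappa$. ∎

Theorem 2 gives a finite-sample bound for reweighted least-squares TD. In the next two corollaries, $\omega\in(0,\frac12]$, $\kappa=\omega(1-\gamma)$, $0<\zeta\le\kappa$ and $C\ge C_K(\zeta/20)$.

**Corollary 2.** *Learn $w$ from $m$ samples, with $m$ at least as large as in Theorem 2(ii). Let $\hat\theta$ solve $\hat{\mathbb E}[w\phi\Delta_{\hat\theta}]=\zeta\hat\theta$ on $m$ fresh samples. With probability at least $1-3\delta$, for every $\theta$,*
$$\|v_{\hat\theta}-V\|_\nu\le\frac{2\|v_\theta-V\|_\infty}{(1-\omega)(1-\gamma)}+\sqrt{\frac\zeta{1-\gamma}}\,|\theta|+\frac2{(1-\gamma)^2}\sqrt{\frac{C\,(n+2\log(1/\delta))}m}.$$

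*Proof.* Apply the matrix Chernoff bound as before to $wH+\tau I$, $wH'+\tau I$ and $1+w$, now with $L=2C/\tau$. This loses a further factor $e^{2\eta}$ in each inequality of (8). So, with probability at least $1-2\delta$, the emphasis $w$ is $(\kappa,\zeta)$-emphatic for the empirical law of the fresh transitions, with the true $\nu$.

Let $\varepsilon=r+\gamma V'-V$, so that $|\Delta_\theta-\varepsilon|\le(1+\gamma)\|v_\theta-V\|_\infty$. Given $w$ and the states $s_i$, the variables $x_i=\sqrt{w(s_i)}\,\varepsilon_i$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $C/(1-\gamma)^2$.

Let $Q$ be the orthogonal projection onto the vectors $(\sqrt{w(s_i)}\,v(s_i))_i$, with $v$ in the span. Its rank is at most $n$. With $t=\log(1/\delta)$, the inequality of Hsu et al. (2012) gives
$$|Qx|^2\le\frac{C\,(n+2\sqrt{nt}+2t)}{(1-\gamma)^2}$$
with probability at least $1-\delta$. By Cauchy–Schwarz, Lemma 1 applies to the empirical law with
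$$b=(1+\gamma)\sqrt{1+\omega}\,\|v_\theta-V\|_\infty+\frac{|Qx|}{\sqrt m}.$$
The triangle inequality completes the proof. ∎

For constant $\omega$, competing with all $|\theta|\le B$ up to an additive error $\epsilon\le B$ therefore takes
$$\tilde O\Big(\frac{Cn^2B^2}{(1-\gamma)^3\epsilon^2}+\frac{Cn}{(1-\gamma)^4\epsilon^2}\Big)$$
samples, with $\zeta$ of order $(1-\gamma)\epsilon^2/B^2$. In case (a) we may take $C=C_0$, and both the sample size and the running time are polynomial in every parameter. The unweighted TD matrix may be singular.

The same theorem stabilizes fitted value iteration with nonlinear approximation. Let $\mathcal F$ be a closed convex set of functions $S\to[-B,B]$. Let $h_1,\dots,h_D:S\to[-1,1]$ be a $\zeta$-cover, in the maximum norm, of $\{(v_1-v_2)/(2B):v_1,v_2\in\mathcal F\}$. Take $H=\operatorname{diag}(h_1^2,\dots,h_D^2)$. Theorem 2(i) then learns an emphasis from $\tilde O(C\log^2(2D)/(\kappa^3\zeta^2))$ samples in total.

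**Corollary 3.** *Let $w$ be $(\kappa,\zeta)$-emphatic for this $H$. Let $v_0,\dots,v_L\in\mathcal F$, where each $v_{t+1}$ is within $\epsilon_{\rm reg}$, in $\|\cdot\|_w$, of a $w$-weighted projection of $Tv_t$ onto $\mathcal F$. Then $\bar v=\frac1L\sum_{t<L}v_t$ satisfies*
$$\|\bar v-V\|_\nu\le\frac{2\min_{v\in\mathcal F}\|v-V\|_\infty+\epsilon_{\rm reg}}{(1-\omega)(1-\gamma)}+6B\sqrt{\frac{\zeta+1/L}{1-\gamma}} .$$

*Proof.* Let $v$ attain the minimum, and put $z_t=v_t-v$. The square of $z_t/(2B)$ is within $2\zeta$ of some $h_i^2$. So (3), Jensen's inequality and $\kappa\le\frac12$ give
$$\gamma\|Pz_t\|_w^2+(1-\gamma)\|z_t\|_\nu^2\le(1+\kappa)\|z_t\|_w^2+36B^2\zeta .$$
Projection onto a convex set is a non-expansion. Hence $\|z_{t+1}\|_w\le\gamma\|Pz_t\|_w+b$, where $b=(1+\gamma)\sqrt{1+\omega}\,\|v-V\|_\infty+\epsilon_{\rm reg}$.

Use $(x+b)^2\le x^2/p+b^2/(1-p)$ with $p=\gamma(1+\kappa)$, and note that $(1-p)/(1+\kappa)\ge(1-\omega)(1-\gamma)$. We obtain
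$$(1-\gamma)\|z_t\|_\nu^2\le(1+\kappa)\big(\|z_t\|_w^2-\|z_{t+1}\|_w^2\big)+\frac{b^2}{(1-\omega)(1-\gamma)}+36B^2\zeta .$$
Average over $t<L$, use $(1+\kappa)\|z_0\|_w^2\le9B^2$, and apply convexity and the triangle inequality. ∎

We next show that the coefficient $C_K$ measures a difficulty shared by all methods. The proof is a standard two-point argument; Jia et al. (2024) give a finite-horizon lower bound in the same spirit.

**Theorem 3.** *Let $\epsilon>0$ and suppose that $C=C_K(\epsilon)>1$. There is an aggregated chain with at most $K$ states, and two reward distributions on it, with the following property. Under one of the two, any given estimator of $\bar\nu^\top\bar V$ from at most $C/(4\epsilon)$ samples errs by at least $\epsilon/(2(1-\gamma))$ with probability at least $3/8$. Here $\bar V$ is the value function of the aggregated chain.*

*Proof.* By continuity in $C$, some partition has $\sum_i(\bar f_i-C\bar d_i)_+=\epsilon$. Let $U=\{i:\bar f_i>C\bar d_i\}$, so that $\bar f(U)=\epsilon+C\bar d(U)$.

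In the first problem all rewards are zero. In the second, the rewards on $U$ are Bernoulli with mean $\epsilon/\bar f(U)$, and the others are zero. The two values are $0$ and $\epsilon/(1-\gamma)$. A sample shows a nonzero reward with probability at most $\epsilon/C$, so the two laws of the data are within $1/4$ in total variation. The two error probabilities therefore sum to at least $3/4$. ∎

**Corollary 4.** *Consider a family of triples $(P,d_\mu,\nu)$ that is closed under aggregation. Suppose that $m^*$ samples suffice to estimate $\nu^\top V$ with error below $\zeta/(40(1-\gamma))$, with probability $2/3$, for all rewards and all members with at most $K$ states. Then, for every member and any $n$ features, a $(\kappa,\zeta)$-emphatic weight can be learned in polynomial time from $\tilde O\big(n^2(m^*+1/\zeta)/\kappa^2\big)$ samples.*

*Proof.* Theorem 3 gives $C_K(\zeta/20)\le\max(1,\zeta m^*/5)$ for every member. Apply Theorem 2(ii). ∎

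In such a family, then, if *any* method evaluates the tabular problems with polynomially many samples, reweighted least-squares TD handles arbitrary linear features with polynomial samples and time.

Our last result is an incremental algorithm, which applies the emphasis through prioritized sampling (Schaul et al., 2016). Fix a step size $\alpha\in(0,1)$ and a radius $B\ge1$, and start from $\theta_0=0$ and $G_0=0$. At time $t$, draw a fresh batch and select the transition $(s_t,r_t,s_t')$ that maximizes $\phi(s)^\top G_t\phi(s)$, breaking ties by position in the batch. Draw $s_t^0\sim\nu$ independently, and update
$$\begin{aligned}
\theta_{t+1}&=\operatorname{Proj}_{|\theta|\le B}\big(\theta_t+\alpha(r_t+\gamma\theta_t^\top\phi_t'-\theta_t^\top\phi_t)\phi_t\big),\\
G_{t+1}&=(1-\alpha)G_t+\alpha Z_t,\qquad Z_t=\gamma\phi_t'\phi_t'^\top+(1-\gamma)\phi_t^0\phi_t^{0\top}-\phi_t\phi_t^\top .
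\end{aligned}$$
The first line is ordinary projected TD(0). The matrix $G_t$ records the directions that have been bootstrapped from more than they have been updated. The greedy selection is in the spirit of approachability (Blackwell, 1956) and herding (Welling, 2009).

In case (a), the batch size is $\lceil C_0\log(2/\alpha)\rceil$. In case (b) it is random. Let $\ell=\log(4/\alpha)$, draw $J_0\ge0$ with $\Pr(J_0=j)=(1-\gamma)\gamma^j$, and put $J=\min(J_0,\lceil\ell/\log(1/\gamma)\rceil)$. The batch size is Poisson with mean $\ell\bar\rho^J$, and an empty batch is replaced by a single sample.

**Theorem 4.** *In case (a) or (b), the average $\bar\theta=\frac1L\sum_{t<L}\theta_t$ satisfies*
$$\mathbb E\|v_{\bar\theta}-V\|_\nu\le\frac2{1-\gamma}\min_{|\theta|\le B}\|v_\theta-V\|_\infty+\frac B{\sqrt{1-\gamma}}\Big(\frac1{\alpha L}+41\sqrt\alpha\Big)^{1/2}.$$

*Proof.* We first show that $G_t$ stays small. Condition on the past, and let $g=\phi^\top G_t\phi$. Since $-I\preceq Z_t\preceq I$ for all $t$, we have $-I\preceq G_t\preceq I$ and $|g|\le1$. Let $U=\{g>x\}$ and $p=d_\mu(U)$. We claim that
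$$\gamma\Pr(s_t'\in U)+(1-\gamma)\nu(U)\le\Pr(s_t\in U)+\alpha/2.\tag{9}$$
Note that $s_t\in U$ whenever some transition in the batch starts in $U$.

In case (a), the left side is at most $\min(1,C_0p)$. For batch size $M$, concavity gives
$$\Pr(s_t\in U)\ge1-e^{-Mp}\ge(1-e^{-M/C_0})\min(1,C_0p),$$
and (9) follows.

In case (b), let $a_j=1-\exp(-\ell\bar\rho^jp)$. Then $\Pr(s_t\in U)\ge\mathbb E[a_J]$ and $\nu(U)\le a_0+e^{-\ell}$. Each sampled transition ends in $U$ with probability at most $\bar\rho p$, so $\Pr(s_t'\in U)\le\mathbb E[a_{J+1}]+e^{-\ell}$. Now (9) follows from
$$\gamma\,\mathbb E[a_{J+1}]+(1-\gamma)a_0\le\gamma\,\mathbb E[a_{J_0+1}]+(1-\gamma)a_0=\mathbb E[a_{J_0}]\le\mathbb E[a_J]+e^{-\ell}.$$

Integrating (9) over $x\in[-1,1]$ gives $\mathbb E\operatorname{tr}(G_tZ_t)\le\alpha$. In the Frobenius norm $\|Z_t\|_F^2\le2$, and so
$$\mathbb E\|G_{t+1}\|_F^2\le(1-\alpha)\,\mathbb E\|G_t\|_F^2+4\alpha^2 .$$
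By induction $\mathbb E\|G_t\|_F^2\le4\alpha$, and hence $\mathbb E\|G_t\|_F\le2\sqrt\alpha$.

Let $\theta$ attain the minimum, and put $z_t=\theta_t-\theta$ and $b=(1+\gamma)\|v_\theta-V\|_\infty$. Every TD error is at most $3B$ in absolute value, so $|z_t|\le2B$ and $|z_{t+1}-z_t|\le3\alpha B$.

The selection looks only at starting states. Given the past and $s_t$, the TD error of $\theta$ therefore has mean at most $b$ in absolute value. Expand $|z_{t+1}|^2$, using that the projection is a non-expansion. Then apply (4) with $x=z_t^\top\phi_t$, together with $2b|x|-(1-\gamma)x^2\le b^2/(1-\gamma)$. This gives
$$\mathbb E|z_{t+1}|^2\le\mathbb E|z_t|^2+\alpha\Big(\frac{b^2}{1-\gamma}-(1-\gamma)\,\mathbb E\|v_{z_t}\|_\nu^2+\mathbb E[z_t^\top Z_tz_t]\Big)+9\alpha^2B^2 .$$
Since $\alpha Z_t=G_{t+1}-(1-\alpha)G_t$,
$$\alpha z_t^\top Z_tz_t\le z_{t+1}^\top G_{t+1}z_{t+1}-z_t^\top G_tz_t+12\alpha B^2\|G_{t+1}\|_F+4\alpha B^2\|G_t\|_F .$$
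Hence $\Psi_t=z_t^\top(I-G_t)z_t\ge0$ satisfies
$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+\alpha\Big(\frac{b^2}{1-\gamma}-(1-\gamma)\,\mathbb E\|v_{z_t}\|_\nu^2+41B^2\sqrt\alpha\Big).$$
Sum over $t<L$ and use $\Psi_0\le B^2$. Jensen's inequality and the triangle inequality complete the proof. ∎

With $\alpha=L^{-2/3}$, the second term vanishes as $L^{-1/6}$, independently of $n$ and $|S|$. We close by showing that the constant $2/(1-\gamma)$ is nearly tight, using the aliasing argument of Amortila et al. (2023).

**Example.** Take two states, Left and Right, with rewards $0$ and $1$ and one constant feature. The target policy always moves Right, and $d_\mu=\nu=(1-\epsilon,\epsilon)$. Then $V=(\gamma,1)/(1-\gamma)$ and $\min_\theta\|v_\theta-V\|_\infty=\frac12$.

The observed features and rewards have the same law as in a one-state problem with Bernoulli($\epsilon$) rewards, whose value $\epsilon/(1-\gamma)$ is exactly representable. Consider any method that sees only the features and rewards of single transitions and has a finite approximation factor. It must converge to this value in both problems. As $\epsilon\to0$, its error in the first problem tends to $\gamma/(1-\gamma)$, so its factor is at least $2\gamma/(1-\gamma)$.

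## 4 Discussion

The contraction property of ETD survives the removal of the trace, and the value function class itself supplies enough weights to obtain it. The remaining price of off-policy learning is coverage of aggregated chains. Bounded $f/d_\mu$ cannot replace this requirement in general (Foster et al., 2022; Jia et al., 2024). Under bounded importance ratios alone, our bounds are polynomial only for fixed $\gamma$ and $\bar\rho$.

Our guarantees differ from those of ETD in two ways. The contraction holds on the span of the features, and the approximation error is measured in the maximum norm. We have also assumed independent samples, and for a general convex class the running time grows with the size of the cover. It remains open whether the single matrix $\Lambda$ of Theorem 1 can be computed efficiently, and whether the incremental algorithm can match the rate of Corollary 2.
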